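# Power enhancement down to the sparse detection boundary under second moments, with application to partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic-form tests for ultrahigh-dimensional partially linear models are valid under low-order moment conditions, but the component that enhances their power against sparse alternatives has been analysed under sub-Gaussian tails. We ask how weak a sparse signal can be detected with no tail condition. For $N$ independent and identically distributed $p$-dimensional scores, we assume only that the coordinate variances are at most $1+o(1)$, that the covariance matrix has bounded eigenvalues, and that $\log p=o(N)$. A reweighted quadratic form then attains the Ingster–Donoho–Jin boundary of the Gaussian model, with its exact constant. No higher moment is needed, nor independence or mixing across coordinates. Over the same class, tests based on the sample mean alone are powerless, and $\log p=o(N)$ cannot be relaxed to $\log p=O(N)$. In the partially linear model, the statistic gives a power enhancement that reaches the same boundary against local alternatives, provided that the scales and the nuisance function are estimated consistently and the nuisance bias is small in the $\ell_2$ and $\ell_\infty$ norms.

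## 1. Introduction

Consider a response $Y$, covariates of interest $\mathbf X\in\mathbb R^p$ and nuisance covariates $\mathbf Z$ of arbitrary dimension, related by

$$Y=\mathbf X^\top\boldsymbol\beta+g(\mathbf Z)+\epsilon. \tag{1.1}$$

The function $g$ is unknown, and $\epsilon$ is independent of $\mathbf X$ with mean zero and variance $\sigma^2$. From $N$ independent observations we test

$$\mathbb H_0:\boldsymbol\beta=\mathbf 0\qquad\text{versus}\qquad\mathbb H_1:\boldsymbol\beta\ne\mathbf 0. \tag{1.2}$$

Quadratic-form tests for such problems were developed by Zhong and Chen (2011), Guo and Chen (2016) and Yang et al. (2022). Shi et al. (2023) treat (1.1) by fitting $g$ with a machine learning method on a separate fold and summing marginal degenerate $U$-statistics. Following Fan et al. (2015), they add a thresholded component for sparse alternatives. Their quadratic form needs only fourth moments. Their enhancement assumes sub-Gaussian variables, and its guarantee requires a marginal signal of order $\log p/\sqrt N$. Does an enhancement really need lighter tails than the test it enhances? If not, how weak a signal can it reach?

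The Gaussian model supplies the benchmark. Suppose that $p^{1-\vartheta}$ of the $p$ standardized means have size $\sqrt{2r\log p/N}$, where $1/2<\vartheta<1$. Ingster (1997) and Donoho and Jin (2004) showed that detection is possible above, and impossible below, the curve

$$\varrho(\vartheta)=\begin{cases}\vartheta-1/2,&1/2<\vartheta\le 3/4,\\ (1-\sqrt{1-\vartheta})^2,&3/4<\vartheta\le1.\end{cases} \tag{1.3}$$

Ingster et al. (2010) and Arias-Castro et al. (2011) carried this boundary over to linear regression with Gaussian errors.

Extensions to other laws have relied on approximations to the marginal tails. Delaigle et al. (2011) use bootstrap-calibrated $t$-statistics with independent coordinates. Zhong et al. (2013) and Chen et al. (2014) reach (1.3) for dependent sub-Gaussian data. The latter assume geometric mixing, $\log p=o(N^{1/3})$, and an accurate estimate of the null mean of their statistic. Kock and Preinerstorfer (2024) combine all $\ell_q$ norms with $q\ge2$ under about four moments, with $p=o(N^{2/5})$. He et al. (2021) and the preprint arXiv:2612.46431 combine $U$-statistics of fixed and of growing order with the maximum. The preprint arXiv:2612.20356 allows dependence and slightly more than two moments, but obtains the boundary of the maximum test, which exceeds (1.3) when $\vartheta<3/4$.

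We show that a bound on the covariance matrix is enough for the whole curve (1.3). To our knowledge this is new even for independent coordinates. There are two obstacles. First, truncating a heavy-tailed variable shifts its mean, and the shifts accumulate over $p$ coordinates. We therefore use robust statistics only as weights, and leave the marginal $U$-statistics untruncated. Second, the boundary depends on noise that lifts some signal coordinates well above their means. A covariance bound gives no lower bound on tail probabilities and very little independence, so such coordinates need not exist. We prove that when the noise fails to lift the signals, a different weight exploits that failure and compensates for it.

Several ingredients are borrowed. Selecting on one fold and testing on another is standard (Wasserman and Roeder, 2009; Kim and Ramdas, 2024). Products of quadratic factors as evidence about a heavy-tailed mean go back to Catoni (2012); see also Wang and Ramdas (2023). Our weights are a robust counterpart of the score $e^{z^2/4}$ in Chan (2017). Lee and Valiant (2022) obtain Gaussian constants under a variance bound for estimating one mean, and Nishiyama (2021) gives sharp divergence bounds under mean and variance constraints. Lemma S1 extends an inequality of Delyon (2009), and the selection argument in Section S3 is in the spirit of Blackwell (1956).

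Section 2 defines the statistic and gives its properties for general scores. Section 3 applies it to (1.1). Section 4 gives limits on detection, and Section 5 concludes. The proofs are in the Supplementary Material below.

**Notations.** Throughout, $p\to\infty$ as $N\to\infty$, and all laws may depend on $N$. We write $\tau=\sqrt{2\log p}$, $\log_p x=\log x/\log p$ and $x_+=\max(x,0)$. The largest eigenvalue of a matrix is $\lambda_{\max}(\cdot)$. The letters $c$ and $C$ denote positive constants.

## 2. Weighted quadratic-form statistics and their properties

Let $\mathbf W_1,\mathbf W_2,\ldots$ be independent copies of a score vector $\mathbf W\in\mathbb R^p$. From the $N$ observations take disjoint blocks $B_0,B_1,\ldots,B_M$, each of size $m\ge2$, and put $n=Mm$. Blocks $B_1,\ldots,B_M$ produce the weights, and $B_0$ is used for testing.

For $0\le\gamma\le1/2$ define

$$b_\gamma=\frac{2-\gamma}{6},\qquad \chi_\gamma(x)=1+x+b_\gamma x^2 .$$

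This quadratic is nonnegative because $b_\gamma\ge1/4$. For block $j\geq 1$ and coordinate $l$, let

$$h_{jl}(\gamma,\lambda)=e^{-b_\gamma\lambda^2/M}\prod_{i\in B_j}\chi_\gamma\!\left(\frac{\lambda W_{il}}{\sqrt n}\right). \tag{2.1}$$

Let $\bar h_{jl}$ be the average of (2.1) over the grid

$$\gamma\in\Big\{0,\frac1{2M},\frac2{2M},\ldots,\frac12\Big\},\qquad \lambda\in\mathbb Z\cap[-4\tau,4\tau].$$

Our statistic is

$$G=\frac1{\sqrt p}\sum_{l=1}^p\sqrt{H_l}\;T_l,\qquad H_l=\prod_{j=1}^M\bar h_{jl},\qquad T_l=\frac1{m-1}\sum_{\substack{i,i'\in B_0\\ i\ne i'}}W_{il}W_{i'l}. \tag{2.2}$$

Up to scaling, the $T_l$ are the marginal statistics of Shi et al. (2023), and equal weights would give their quadratic form. If coordinate $l$ has mean zero and variance at most one, then $\mathbb EH_l\le1$ whatever its law. Computing $G$ takes $O(NpM\tau)$ operations.

### 2.1 Null behaviour

Write $\mathbf C=\operatorname{Cov}(\mathbf W)$, $\bar v=\max_lC_{ll}$ and $\mathbf t=\sqrt n\,\mathbb E\mathbf W$.

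**Assumption 2.1.** $\log p=o(N)$.

**Assumption 2.2.** $\bar v\le1+o(1)$, and $\lambda_{\max}(\mathbf C)\le K$ for a constant $K$.

**Assumption 2.3.** $M\to\infty$, $M=o(\tau)$ and $n/N\to1$.

Assumption 2.2 is the only restriction on the law of the noise. It permits different and asymmetric marginal laws, infinite moments of every order above two, and outliers shared by all coordinates. No Lindeberg condition is imposed. Assumption 2.3 concerns the user's choices only.

The next result allows a small nonzero mean, which will represent the nuisance bias. For $x\ge0$ put

$$\ell(x)=4\tau x+6\tau^2\{(\bar v-1)_++x^2/n\}.$$

**Theorem 2.1.** *Suppose that $\lambda_{\max}(\mathbf C)\le K$, and let $\omega>0$. The following bounds hold in finite samples.*

*(i) If $\mathbf t=\mathbf 0$ and $\bar v\le1$, then $\Pr(G>\omega)\le4K^2/\omega^2$.*

*(ii) In general,*

$$\Pr(G>\omega)\le\frac{e^{\ell(\|\mathbf t\|_\infty)/2}}{\omega}\left\{\frac{\|\mathbf t\|_2^2}{\sqrt p}+2K+2\sqrt K\,\|\mathbf t\|_\infty\right\}. \tag{2.3}$$

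*In particular, if Assumptions 2.1–2.3 hold, $\|\mathbf t\|_\infty=o(\tau)$ and $\|\mathbf t\|_2^2=O(\sqrt p)$, then $\Pr(G>p^\kappa)\to0$ for every fixed $\kappa>0$.*

### 2.2 Power analysis

For fixed $\vartheta\in(1/2,1]$ and $r>0$, consider the alternatives

$$\mathscr L(\vartheta,r)=\big\{\boldsymbol\nu\in\mathbb R^p:\ N\nu_l^2\ge2r\log p\ \text{ for at least }p^{1-\vartheta}\text{ indices }l\big\}.$$

The signs and the remaining coordinates are unrestricted. Define

$$\mathcal V(\vartheta,r)=\begin{cases}2(1-\vartheta+r),&r\le1-\vartheta,\\ (\sqrt{1-\vartheta}+\sqrt r)^2,&r>1-\vartheta.\end{cases}$$

This function is continuous and strictly increasing in $r$, and it equals one at $r=\varrho(\vartheta)$.

**Theorem 2.2.** *Suppose that Assumptions 2.1–2.3 hold and $\mathbb E\mathbf W\in\mathscr L(\vartheta,r)$. If $0<\kappa\le1$ and $\mathcal V(\vartheta,r)>1+2\kappa$, then*

$$\Pr(G>p^\kappa)\to1 .$$

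*Consequently, for any threshold $\omega=p^{o(1)}$, we have $\Pr(G>\omega)\to1$ whenever $r>\varrho(\vartheta)$.*

Take, for example, $\omega=\log p$ and variances at most one. Theorems 2.1 and 2.2 then give a single test whose two error probabilities vanish at every point above (1.3). It uses no knowledge of $\vartheta$, $r$, $\mathbf C$ or the law of the noise. The theorems hold along every admissible sequence of laws, so the convergence is uniform over the class.

**Remark 2.1.** The result also covers the $\ell_2$-separated alternatives of Ingster et al. (2010). Suppose that $\mathbb E\mathbf W$ has at most $k=p^{1-\vartheta}$ nonzero entries and $N\|\mathbb E\mathbf W\|_2^2\ge rk\tau^2$, with $\vartheta<1$ and $r>\varrho(\vartheta)$. Fix $r'\in(\varrho(\vartheta),r)$. Either some entry has $N(\mathbb EW_l)^2>4\tau^2$, or at least $(r-r')k/4$ entries have $N(\mathbb EW_l)^2\ge r'\tau^2$. Theorem 2.2 applies in both cases, in the second with a slightly larger $\vartheta$.

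## 3. Power-enhanced tests

We return to (1.1). A pilot sample $\mathcal D_0$ of size $o(N)$ provides a fit $\hat g$ and scale estimates $\hat d_l>0$. On the other observations we form

$$W_{il}=\{Y_i-\hat g(\mathbf Z_i)\}X_{il}/\hat d_l. \tag{3.1}$$

Let $\phi$ be any test of (1.2) with asymptotic level $\alpha$, such as the cross-fitted quadratic-form test of Shi et al. (2023). It may use all the data.

> **Algorithm 1. Power-enhanced test of $\mathbb H_0$.**
>
> **Step 1.** Compute $\hat g$ and $\hat d_1,\ldots,\hat d_p$ from $\mathcal D_0$.
>
> **Step 2.** Form the scores (3.1) and divide them into blocks $B_0,\ldots,B_M$.
>
> **Step 3.** Compute the weights $H_l$ from $B_1,\ldots,B_M$, and the statistics $T_l$ from $B_0$.
>
> **Step 4.** Reject $\mathbb H_0$ if $\phi$ rejects or if $G>p^\kappa$.

### 3.1 Theoretical properties

Let $\boldsymbol\Sigma=\mathbb E(\mathbf X\mathbf X^\top)$. For a new observation, put

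$$R=\mathbf X^\top\boldsymbol\beta+g(\mathbf Z)-\hat g(\mathbf Z),\qquad \boldsymbol\mu_g=\mathbb E[\{g(\mathbf Z)-\hat g(\mathbf Z)\}\mathbf X\mid\mathcal D_0].$$

**Assumption 3.1.** $c\le\sigma^2\le C$, $\min_l\Sigma_{ll}\ge c$ and $\lambda_{\max}(\boldsymbol\Sigma)\le C$.

**Assumption 3.2.** $\lambda_{\max}\{\mathbb E(R^2\mathbf X\mathbf X^\top\mid\mathcal D_0)\}=o_P(1)$ and $\max_l|\hat d_l^{\,2}/(\sigma^2\Sigma_{ll})-1|=o_P(1)$.

**Assumption 3.3.** Under $\mathbb H_0$, $N\|\boldsymbol\mu_g\|_2^2=O_P(\sqrt p)$ and $N\|\boldsymbol\mu_g\|_\infty^2=o_P(\log p)$.

Assumption 3.2 requires a consistent fit and a local alternative. Under Assumption 3.1, the $\ell_2$ part of Assumption 3.3 is of the same order as the bias condition that Shi et al. impose on their quadratic form. The $\ell_\infty$ part is stronger by a factor $\log p$ than the condition for their enhancement. This reflects the weaker signals being sought. Here both conditions apply to a fit trained on $o(N)$ observations.

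**Remark 3.1.** Assumption 3.2 can be verified under fourth moments. Suppose that Assumption 3.1 holds, that $\mathbb E\epsilon^4\le C$, and that $\mathbb E(\mathbf a^\top\mathbf X)^4\le C(\mathbf a^\top\boldsymbol\Sigma\mathbf a)^2$ for all $\mathbf a$. Suppose also that $\mathbb E[\{g(\mathbf Z)-\hat g(\mathbf Z)\}^4\mid\mathcal D_0]=o_P(1)$ and $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta=o(1)$. Then $\mathbb E(R^4\mid\mathcal D_0)=o_P(1)$, and the first condition follows from the Cauchy–Schwarz inequality.

For the second, reserve $n_0$ pilot observations that are not used for $\hat g$, with $\log p=o(n_0)$. Let $\hat d_l^{\,2}$ be their mean squared residual multiplied by their average of $\min(X_{il}^2,L)$, where $L=(n_0/\log p)^{1/3}$. The first factor is consistent for $\sigma^2$. The second has bias $O(1/L)$ and concentrates uniformly in $l$ by Hoeffding's inequality.

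**Theorem 3.1.** *Suppose that Assumptions 2.1, 2.3, 3.1 and 3.2 hold, and fix $\kappa\in(0,1]$.*

*(i) Under $\mathbb H_0$ and Assumption 3.3, $\Pr(G>p^\kappa)\to0$. Hence Algorithm 1 has asymptotic level $\alpha$.*

*(ii) Suppose that, with probability tending to one,*

$$\left(\frac{(\boldsymbol\Sigma\boldsymbol\beta+\boldsymbol\mu_g)_l}{\sigma\sqrt{\Sigma_{ll}}}\right)_{l\le p}\in\mathscr L(\vartheta,r), \tag{3.2}$$

*where $\mathcal V(\vartheta,r)>1+2\kappa$. Then the power of Algorithm 1 tends to one.*

The algorithm is never less powerful than $\phi$. The vector $\boldsymbol\Sigma\boldsymbol\beta+\boldsymbol\mu_g$ is the marginal signal that also appears in Theorem 3.2 of Shi et al. That theorem requires an entry larger than $8\log p/\sqrt{N/2}$. With $\vartheta=1$ and small $\kappa$, ours requires one standardized entry slightly larger than $\sqrt{2\log p/N}$, and it requires less when there are more signals.

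Assumption 3.2 and (3.2) together force $p^{1-\vartheta}\log p=o(N)$. This is the range in which Ingster et al. (2010) obtain the sharp Gaussian boundary with unknown variance.

### 3.2 Determination of threshold

A fixed $\kappa$ needs no knowledge of the rates in Assumptions 3.2 and 3.3. It moves the guaranteed boundary to $\mathcal V=1+2\kappa$, which approaches (1.3) as $\kappa\downarrow0$. If the rates are known, choose $\omega=p^{o(1)}$ large enough for (2.3) to vanish. This gives one test for the entire region above (1.3).

## 4. Limits of detection

Call a class of alternatives *undetectable* if, for every sequence of tests, there are null and alternative laws in the stated model for which the sum of the two error probabilities is at least $1-o(1)$. In the score model the null hypothesis is $\mathbb E\mathbf W=\mathbf 0$, and tests may use all $N$ observations.

**Theorem 4.1.** *Let $1/2<\vartheta<1$.*

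*(i) If $r<\varrho(\vartheta)$, then $\mathscr L(\vartheta,r)$ is undetectable under Assumption 2.2.*

*(ii) If $r<\varrho(\vartheta)$ and $p^{1-\vartheta}\log p=o(N)$, then the alternatives (3.2) are undetectable under Assumptions 3.1–3.3, even when $g$ is known.*

*(iii) For every $r>0$, $\mathscr L(\vartheta,r)$ is undetectable under Assumption 2.2 by tests that depend only on the sample mean.*

*(iv) If $\log p/N\to c\in(0,\infty)$ and $r<\{e^{c(2\vartheta-1)}-1\}/(2c)$, then $\mathscr L(\vartheta,r)$ is undetectable under Assumption 2.2.*

Parts (i) and (ii) are versions of the known Gaussian lower bounds. They confirm that the constants in Theorems 2.2 and 3.1 are sharp within our classes. Part (iii) shows that higher criticism and $\ell_q$ norm tests applied to the raw means cannot be repaired by recalibration. The bound in (iv) exceeds $\varrho(\vartheta)$ when $\vartheta\le3/4$, so Assumption 2.1 cannot be weakened to $\log p=O(N)$.

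## 5. Discussions and conclusions

The variance of a quadratic-form statistic is controlled by the covariance matrix of the scores. We have shown that the same information suffices for sharp detection of sparse signals. When $\log p=o(N)$, Gaussian noise is least favourable, at the level of the boundary (1.3), among all laws satisfying Assumption 2.2.

The power results are asymptotic, and we report no simulations. Their error terms decay slowly, so the choice of $M$ and $\kappa$ in moderate samples needs separate study. Optimality is in the minimax sense, and a known correlation structure or a known non-Gaussian law may permit better tests. We have not treated unbounded eigenvalues, or nonlocal alternatives in (1.1).

## Supplementary Material

### S1. Proof of Theorem 2.1

Independence, the identity $m/n=1/M$ and the inequality $1+x\le e^x$ give

$$\mathbb Eh_{jl}(\gamma,\lambda)\le\exp\left[\frac{\lambda t_l+b_\gamma\lambda^2(C_{ll}-1+t_l^2/n)}{M}\right].$$

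Since $|\lambda|\le4\tau$ and $b_\gamma\le1/3$,

$$\mathbb Eh_{jl}(\gamma,\lambda)\le e^{\ell(|t_l|)/M},\qquad \mathbb EH_l\le e^{\ell(|t_l|)}. \tag{S.1}$$

Put $w_l=\sqrt{H_l/p}$, $\mathbf A=\operatorname{diag}(w_l)$, $\boldsymbol\nu=\mathbb E\mathbf W$ and $\boldsymbol\xi_i=\mathbf W_i-\boldsymbol\nu$. With sums over $B_0$,

$$G=m\,\boldsymbol\nu^\top\mathbf A\boldsymbol\nu+2\sum_i\boldsymbol\nu^\top\mathbf A\boldsymbol\xi_i+\frac1{m-1}\sum_{i\ne i'}\boldsymbol\xi_i^\top\mathbf A\boldsymbol\xi_{i'} .$$

Given the weights, the last two terms are centred and uncorrelated. Their variances are $4m\,\boldsymbol\nu^\top\mathbf A\mathbf C\mathbf A\boldsymbol\nu$ and $2m(m-1)^{-1}\operatorname{tr}(\mathbf A\mathbf C\mathbf A\mathbf C)$. Therefore

$$\mu_G:=\mathbb E(G\mid\mathbf A)=\sum_l\frac{w_lt_l^2}{M},\qquad \operatorname{Var}(G\mid\mathbf A)\le4\sum_lw_l^2\Big(K^2+\frac{Kt_l^2}{M}\Big). \tag{S.2}$$

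In case (i), (S.1) and (S.2) give $\mathbb EG^2\le4K^2$, and Chebyshev's inequality applies. In case (ii), use

$$\mathbb E|G|\le\mathbb E\mu_G+\{\mathbb E\operatorname{Var}(G\mid\mathbf A)\}^{1/2},$$

together with (S.1), Jensen's inequality and Markov's inequality. The last assertion follows because $\ell(\|\mathbf t\|_\infty)=o(\tau^2)$. ∎

### S2. Three lemmas

**Lemma S1.** *For $0<\gamma\le1/2$ and every real $x$,*

$$|1+\gamma x|^{2-2\gamma}\le\chi_\gamma(x)^\gamma\,\Big(1+\gamma x+\frac{\gamma x^2}6\Big)^{1-2\gamma}.$$

Taking logarithms, dividing by $\gamma$ and letting $\gamma\downarrow0$ recovers Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$.

*Proof.* The quadratic $1+\gamma x+\gamma x^2/6$ is positive. For $\gamma=1/2$ the two sides are equal, and for $1+\gamma x=0$ the claim is trivial. Otherwise put $y=x/(1+\gamma x)$. Dividing the two quadratics by $(1+\gamma x)^2$ gives, respectively,

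$$A(y)=1+(1-2\gamma)y+\frac{(1-2\gamma)(2-3\gamma)}6y^2,\qquad B(y)=1-\gamma y+\frac\gamma6y^2 .$$

Their discriminants are $-(1-2\gamma)/3$ and $\gamma(\gamma-2/3)$, so both are positive on $\mathbb R$. We must show that $F=\gamma\log A+(1-2\gamma)\log B$ is nonnegative. We have $F(0)=0$ and

$$\frac{A(y)B(y)F'(y)}{\gamma(1-2\gamma)}=\Big(1+\frac{2-3\gamma}3y\Big)B(y)+\Big(\frac y3-1\Big)A(y)=\frac{(1-\gamma)(2-3\gamma)}{18}\,y^3 .$$

Thus $F$ is minimized at zero. ∎

The next two lemmas assume Assumptions 2.1–2.3. Let $Q$ be the size of the grid, so that $\log Q=O(\log\tau)$. The first lemma says that discarding all but a fraction $p^{-a}$ of the signal coordinates gains $a/\gamma$ in the exponent of the weight.

**Lemma S2.** *Fix $\delta,\gamma_0,r>0$. Let $S$ be a nonrandom set with $|S|\ge p^\delta$, and suppose that for some $t_0\ge\sqrt r\,\tau$,*

$$t_0\le t_l\le\min(t_0+1,2\tau)\qquad(l\in S).$$

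*Let $\gamma\ge\gamma_0$ be a grid value and $1\le j\le M$. For large $N$, with probability at least $1-3e^{-\tau}$, there is a nonempty $S'\subseteq S$, determined by block $B_j$, such that $a=\log_p(|S|/|S'|)\le17/M$ and*

$$\min_{l\in S'}\log_p\bar h_{jl}\ge\frac a\gamma+\frac r{M(1-\gamma)}-o(1/M). \tag{S.3}$$

*The remainder is deterministic and uniform in $S$, $t_0$, $\gamma$ and $j$.*

*Proof.* The quantities $\tau$, $\log Q$, $\tau^4/(nM)$ and $(\bar v-1)_+\tau^2/M$ are all $o(\tau^2/M)$. Take $\lambda=\lfloor t_0/(1-\gamma)\rfloor\le4\tau$. Put $x_{il}=\lambda W_{il}/\sqrt n$ and $h_l=h_{jl}(\gamma,\lambda)$. With products over $i\in B_j$, define

$$L_l=\prod_i(1+\gamma x_{il}),\qquad P_l=\prod_i\chi_\gamma(x_{il}),\qquad U_l=\prod_i\Big(1+\gamma x_{il}+\frac{\gamma x_{il}^2}6\Big).$$

Angle brackets denote averages over $l\in S$.

*Step 1: a lower bound on $\langle L\rangle$.* Let $z_l=1+\gamma\lambda t_l/n\ge1$. Then

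$$\mathbb EL_l=z_l^m=\exp\{\gamma\lambda t_0/M+o(\tau^2/M)\},\qquad \mathbb EL_l^2\le e^{C\tau^2/M}=p^{o(1)}.$$

Number the observations of the block $1,\ldots,m$ and reveal them in order. The $i$th increment of the Doob martingale of $\sum_{l\in S}L_l$ is

$$\frac{\gamma\lambda}{\sqrt n}\sum_{l\in S}c_{il}\,(W_{il}-\mathbb EW_l),\qquad c_{il}=z_l^{m-i}\prod_{k<i}(1+\gamma x_{kl}).$$

The $c_{il}$ depend only on earlier observations, and $\mathbb Ec_{il}^2\le\mathbb EL_l^2$. The bound $\lambda_{\max}(\mathbf C)\le K$ therefore gives

$$\operatorname{Var}\Big(\sum_{l\in S}L_l\Big)\le\frac{K\gamma^2\lambda^2}M\sum_{l\in S}\mathbb EL_l^2\le|S|\,p^{o(1)}.$$

Since $\mathbb EL_l\ge1$, Chebyshev's inequality yields $\langle L\rangle\ge\frac12\mathbb E\langle L\rangle$ outside an event of probability $p^{-\delta+o(1)}\le e^{-\tau}$.

*Step 2: two upper bounds.* Both $U_l$ and $h_l$ are nonnegative. By Markov's inequality, (S.1) and $\mathbb EW_l^2\le1+o(1)$, each of the following fails with probability at most $e^{-\tau}$:

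$$\langle U\rangle\le\exp\Big\{\frac{\gamma\lambda t_0+\gamma\lambda^2/6}M+o(\tau^2/M)\Big\},\qquad\langle h\rangle\le p^{(16+o(1))/M}. \tag{S.4}$$

We work on the intersection of these three events.

*Step 3: a lower bound on $\langle h^\gamma\rangle$.* Multiplying Lemma S1 over $i$ gives $|L_l|^{2-2\gamma}\le P_l^\gamma U_l^{1-2\gamma}$. By Hölder's inequality,

$$\langle|L|\rangle^{2-2\gamma}\le\langle P^\gamma\rangle\,\langle U\rangle^{1-2\gamma}.$$

Now $h_l=e^{-b_\gamma\lambda^2/M}P_l$ and $b_\gamma+(1-2\gamma)/6=(1-\gamma)/2$. Steps 1 and 2 give

$$\log\langle h^\gamma\rangle\ge\frac\gamma M\Big\{\lambda t_0-\frac{1-\gamma}2\lambda^2\Big\}-o(\tau^2/M)\ge\frac{\gamma\,r\log p}{M(1-\gamma)}-o(\tau^2/M). \tag{S.5}$$

*Step 4: selection.* Order the values as $h_{(1)}\ge h_{(2)}\ge\cdots$, and let $k$ maximize $k\,h_{(k)}^\gamma$. Because $\sum_{i\le|S|}1/i\le1+\log p$,

$$\frac k{|S|}\,h_{(k)}^\gamma\ge\frac{\langle h^\gamma\rangle}{1+\log p}.$$

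Let $S'$ index the $k$ largest values, so that $k/|S|=p^{-a}$. By (S.5) and $\gamma\ge\gamma_0$,

$$\log_ph_{(k)}\ge\frac a\gamma+\frac r{M(1-\gamma)}-o(1/M).$$

This proves (S.3), since $\bar h_{jl}\ge h_l/Q$. Finally $p^{-a}h_{(k)}\le\langle h\rangle$. Combining the last display with (S.4) and $1/\gamma\ge2$ gives $a\le(16+o(1))/M$. ∎

**Lemma S3.** *Suppose that $t_l\ge t_0$, where $0\le t_0\le2\tau$. For any fixed collection of $k$ of the blocks $B_1,\ldots,B_M$, with probability at least $1-C/\tau$,*

$$\sum_j\log\bar h_{jl}\ge\frac kM\,\frac{t_0^2}2-o(\tau^2),$$

*where the sum is over these blocks. The remainder is uniform in $l$, $t_0$ and the collection.*

*Proof.* The function $\psi=\log\chi_0$ is increasing on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=1$. It satisfies

$$(\psi')^2=\frac{4\chi_0-1}{3\chi_0^2}\le\frac43,\qquad\psi''=\frac{1-2\chi_0}{3\chi_0^2}\ge-\frac13 .$$

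Take $\lambda=\lfloor t_0\rfloor$. Jensen's inequality for the convex function $\psi(x)+x^2/6$ gives

$$\mathbb E\psi\Big(\frac{\lambda W_l}{\sqrt n}\Big)\ge\psi\Big(\frac{\lambda t_0}n\Big)-\frac{\lambda^2\bar v}{6n}\ge\frac{\lambda t_0-\lambda^2/6-o(\tau^2)}n .$$

As $b_0=1/3$, the mean of $\sum_j\log h_{jl}(0,\lambda)$ is at least

$$\frac kM\Big(\lambda t_0-\frac{\lambda^2}2\Big)-o(\tau^2)=\frac kM\frac{t_0^2}2-o(\tau^2).$$

Since $\psi$ is Lipschitz, the variance of this sum is at most $C\tau^2$. Apply Chebyshev's inequality with deviation $\tau^{3/2}$. Passing to $\bar h_{jl}$ costs at most $M\log Q=o(\tau^2)$. ∎

### S3. Proof of Theorem 2.2

Since $n/N\to1$, we may decrease $r$ slightly and assume that

$$S_*=\{l:|t_l|\ge\sqrt r\,\tau\}$$

has at least $p^{1-\vartheta}$ elements. Choose $\kappa'$ with $\kappa<\kappa'<\frac12\min\{\mathcal V(\vartheta,r)-1,\,3\}$. We first prove that

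$$\Pr(\mu_G\ge p^{\kappa'})\to1. \tag{S.6}$$

The weights are unchanged if the sign of a coordinate is reversed, so we may take every $t_l\ge0$.

If some $t_l>2\tau$, Lemma S3 with $t_0=2\tau$ gives $H_l\ge p^{4-o(1)}$ with probability tending to one, and (S.6) follows from (S.2). We may therefore assume that $\max_lt_l\le2\tau$, and hence that $r\le4$. Since $t_l^2/M\to\infty$ on $S_*$, it suffices to show that for every $\eta>0$,

$$\Pr\Big(\sum_{l\in S_*}\sqrt{H_l}\ge p^{\mathcal V(\vartheta,r)/2-\eta}\Big)\to1. \tag{S.7}$$

*Step 1: a potential function.* For $s,u\in[0,1]$ let

$$V(s,u)=\inf_{0<\gamma\le1/2}\Big\{\frac s\gamma+\frac{ru}{1-\gamma}\Big\}=\begin{cases}(\sqrt s+\sqrt{ru})^2,&s\le ru,\\ 2s+2ru,&s>ru.\end{cases}$$

Then $V$ is continuous and nondecreasing in $s$, with $V(1-\vartheta,1)=\mathcal V(\vartheta,r)$ and $V(s,0)=2s$. For $s>0$ the minimizer is

$$\gamma^*(s,u)=\min\Big\{\frac12,\ \frac{\sqrt s}{\sqrt s+\sqrt{ru}}\Big\}.$$

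Fix $\delta\in(0,1)$. On $[\delta/2,1]\times[0,1]$, the function $\gamma^*$ is uniformly continuous and bounded away from zero. Moreover,

$$V(s,u)\le ru+5\sqrt\delta\qquad(s\le\delta). \tag{S.8}$$

*Step 2: successive selection.* By the pigeonhole principle, there is a nonempty $S_0\subseteq S_*$ with $|S_0|\ge p^{1-\vartheta}/(2\tau+1)$ on which $t_0\le t_l\le t_0+1$, for some $t_0\in[\sqrt r\,\tau,2\tau]$.

We construct sets $S_0\supseteq S_1\supseteq\cdots$, where $S_j$ depends only on $B_1,\ldots,B_j$. Write

$$s_j=\log_p|S_j|,\qquad u_j=1-\frac jM,\qquad e_j=\min_{l\in S_j}\sum_{k=1}^j\log_p\bar h_{kl},$$

with $e_0=0$. As long as $j<M$ and $s_j\ge\delta$, let $\gamma_j$ be a grid value nearest to $\gamma^*(s_j,u_j)$. Conditionally on the past, apply Lemma S2 to $S_j$, $\gamma_j$ and $B_{j+1}$, and call the resulting set $S_{j+1}$. The probability that any application fails is at most $3Me^{-\tau}\to0$.

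When a step succeeds, $a_j=s_j-s_{j+1}$ lies in $[0,17/M]$, and

$$e_{j+1}-e_j\ge\frac{a_j}{\gamma_j}+\frac r{M(1-\gamma_j)}-o(1/M).$$

For large $N$ we have $s_{j+1}\ge\delta/2$. Put $\gamma_j'=\gamma^*(s_{j+1},u_{j+1})$. Using $\gamma_j'$ in the infimum that defines $V(s_j,u_j)$ gives

$$V(s_j,u_j)\le V(s_{j+1},u_{j+1})+\frac{a_j}{\gamma_j'}+\frac r{M(1-\gamma_j')}.$$

By uniform continuity, $|\gamma_j-\gamma_j'|=o(1)$ uniformly in $j$, and both numbers are bounded away from zero. Since $a_j=O(1/M)$, the last two displays show that $e_j+V(s_j,u_j)$ decreases by at most $o(1/M)$ per step.

Let $J$ be the index at which the construction stops. With probability tending to one,

$$e_J+V(s_J,u_J)\ge V(s_0,1)-o(1)\ge\mathcal V(\vartheta,r)-o(1). \tag{S.9}$$

*Step 3: the final set.* If $J=M$, then $V(s_J,u_J)=2s_M$, and

$$\sum_{l\in S_M}\sqrt{H_l}\ge p^{s_M+e_M/2}\ge p^{\mathcal V(\vartheta,r)/2-o(1)}.$$

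If $J<M$, then $s_J<\delta$. Take the smallest $l\in S_J$. The index $J$ is a stopping time, so Lemma S3 applies conditionally to the remaining blocks. With (S.8) and (S.9), it gives

$$\log_pH_l\ge e_J+ru_J-o(1)\ge\mathcal V(\vartheta,r)-5\sqrt\delta-o(1)$$

with probability tending to one. Taking $\delta$ small proves (S.7), and hence (S.6).

*Step 4: the testing block.* This step places no upper bound on the $t_l$. Let $\eta'=\kappa'/8$ and $I=\{l:|t_l|\le\eta'\tau\}$. By (S.1),

$$\mathbb E\sum_{l\in I}w_l^2\le e^{\ell(\eta'\tau)}=p^{\kappa'+o(1)}.$$

The coordinates in $I$ therefore contribute $O_P(p^{\kappa'+o(1)})$ to the variance bound in (S.2). By (S.6), this is $o_P(\mu_G^2)$. For the other coordinates,

$$\Big\{\sum_{l\notin I}w_l^2\Big(K^2+\frac{Kt_l^2}M\Big)\Big\}^{1/2}\le\sum_{l\notin I}w_l\Big(K+|t_l|\sqrt{\frac KM}\Big)\le\mu_G\Big\{\frac{KM}{(\eta'\tau)^2}+\frac{\sqrt{KM}}{\eta'\tau}\Big\},$$

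and the last factor tends to zero. Chebyshev's inequality, given the weights, yields $G=\mu_G\{1+o_P(1)\}$. Together with (S.6), this proves the theorem. ∎

### S4. Proof of Theorem 3.1

Given $\mathcal D_0$, the scores are independent and identically distributed, with $\hat d_lW_l=(\epsilon+R)X_l$. Since $\epsilon$ is centred and independent of $\mathbf X$,

$$\mathbb E(W_l\mid\mathcal D_0)=(\boldsymbol\Sigma\boldsymbol\beta+\boldsymbol\mu_g)_l/\hat d_l .$$

Minkowski's inequality and Assumption 3.2 give, uniformly over unit vectors $\mathbf a$,

$$\big[\mathbb E\{(\epsilon+R)^2(\mathbf a^\top\mathbf X)^2\mid\mathcal D_0\}\big]^{1/2}\le\sigma(\mathbf a^\top\boldsymbol\Sigma\mathbf a)^{1/2}+o_P(1).$$

By Assumptions 3.1 and 3.2, the conditional covariance matrix satisfies $\bar v\le1+o_P(1)$. Its largest eigenvalue is bounded by a constant with probability tending to one.

Under $\mathbb H_0$, Assumption 3.3 gives $\|\mathbf t\|_\infty=o_P(\tau)$ and $\|\mathbf t\|_2^2=O_P(\sqrt p)$. The conditional bound (2.3) at $\omega=p^\kappa$ is then $o_P(1)$, and bounded convergence proves (i).

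For (ii), choose $r'<r$ with $\mathcal V(\vartheta,r')>1+2\kappa$. With probability tending to one, the conditional mean of $\mathbf W$ belongs to $\mathscr L(\vartheta,r')$. Every subsequence has a further subsequence along which these statements about $\mathcal D_0$ hold almost surely for all large $N$, and the $o_P(1)$ terms vanish almost surely. Apply Theorem 2.2 conditionally along it, and use bounded convergence. ∎

### S5. Proof of Theorem 4.1

We use the following result of Ingster (1997); see also Donoho and Jin (2004). If $1/2<\vartheta<1$ and $r<\varrho(\vartheta)$, the total variation distance between $N(0,1)^{\otimes p}$ and

$$\{(1-\pi)N(0,1)+\pi N(x,1)\}^{\otimes p}$$

tends to zero for $\pi=p^{-\vartheta}$ and $x=\sqrt r\,\tau$.

Decreasing $\pi$ or $x$ cannot increase this distance. Indeed, either change can be produced by a Markov kernel that preserves $N(0,1)$: resample the coordinate at random, or shrink it and add noise. By continuity of $\varrho$, the conclusion therefore also holds for $\pi=2p^{-\vartheta}$ and $x\le\sqrt r\,\tau\{1+o(1)\}$.

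From now on let $\pi=2p^{-\vartheta}$ and $x=\sqrt r\,\tau$. Let $S$ contain each index independently with probability $\pi$, so that $p^{1-\vartheta}\le|S|\le3p^{1-\vartheta}$ with probability tending to one. Put $\nu_l=x/\sqrt N$ on $S$ and $\nu_l=0$ elsewhere. In each part it suffices to show that the null law and the mixture of alternatives are at total variation distance $o(1)$.

(i) Take $\mathbf W\sim N(\boldsymbol\nu,\mathbf I)$. The sample mean is sufficient, and the cited result applies.

(ii) Let $Y\sim N(0,1)$ and $\mathbf X=\boldsymbol\nu Y+\boldsymbol\xi$, with $Y$, $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I)$ and $\mathbf Z$ independent. Model (1.1) holds with

$$g=0,\qquad\boldsymbol\Sigma=\mathbf I+\boldsymbol\nu\boldsymbol\nu^\top,\qquad\boldsymbol\Sigma\boldsymbol\beta=\boldsymbol\nu,\qquad\sigma^2=(1+\|\boldsymbol\nu\|_2^2)^{-1}.$$

On the above event for $S$, we have $\|\boldsymbol\nu\|_2\to0$ and $\sigma^2\Sigma_{ll}\le1$. Thus Assumptions 3.1–3.3 and (3.2) hold with $\hat g=0$ and $\hat d_l=1$. The law of the response vector $\mathbf Y$ does not depend on $\boldsymbol\nu$. Given $\mathbf Y$, the statistic

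$$\sum_iY_i\mathbf X_i/\|\mathbf Y\|_2\sim N(\|\mathbf Y\|_2\,\boldsymbol\nu,\mathbf I)$$

is sufficient. Since $\|\mathbf Y\|_2^2/N\to1$ in probability, the cited result applies again.

(iii) Under the alternative, take Gaussian scores as in (i), with independent random signs on the $\nu_l$. Under the null, let the coordinates be independent. Each is a standard normal variable plus an independent jump, equal to $x\sqrt N$ or $-x\sqrt N$ with probability $\pi/(2N)$ each, and to zero otherwise. The null mean is zero, and the variance is $1+\pi x^2=1+o(1)$.

In both cases, $\sqrt N$ times a coordinate's sample mean is a standard normal variable plus a random number of independent terms $\pm x$. That number is $\operatorname{Bernoulli}(\pi)$ under the mixture and $\operatorname{Binomial}(N,\pi/N)$ under the null. These two laws are within $\pi^2$ in total variation. The laws of the mean vectors are therefore within $p\pi^2\to0$.

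(iv) Put $y=x/\sqrt N$, so that $y^2\to2rc$. Under the null, let the coordinates be independent, equal to $y$ with probability $1/(1+y^2)$ and to $-1/y$ otherwise. They have mean zero and variance one. Under the alternative, replace the coordinates in $S$ by the constant $y$. The chi-squared divergence of the mixture from the null is

$$\big[1+\pi^2\{(1+y^2)^N-1\}\big]^p-1\le\exp\{4p^{1-2\vartheta}(1+y^2)^N\}-1 .$$

It tends to zero because $\log(1+2rc)<c(2\vartheta-1)$. ∎

## References

Arias-Castro, E., Candès, E. J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Annals of Statistics*, 39:2533–2556.

arXiv:2612.20356. Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. Preprint.

arXiv:2612.46431. Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. Preprint.

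Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48:1148–1185.

Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Annals of Statistics*, 45:2736–2763.

Chen, S. X., Li, J., and Zhong, P.-S. (2014). Two-sample tests for high dimensional means with thresholding and data transformation. arXiv:1410.2848.

Delaigle, A., Hall, P., and Jin, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. *Journal of the Royal Statistical Society, Series B*, 73:283–301.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779.

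Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32:962–994.

Fan, J., Liao, Y., and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica*, 83:1497–1541.

Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. *Journal of the Royal Statistical Society, Series B*, 78:1079–1102.

He, Y., Xu, G., Wu, C., and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Annals of Statistics*, 49:154–181.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6:47–69.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4:1476–1526.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30:683–711.

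Kock, A. B. and Preinerstorfer, D. (2024). Enhanced power enhancements for testing many moment equalities: beyond the 2- and ∞-norm. arXiv:2407.17888.

Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Nishiyama, T. (2021). Tight lower bounds for α-divergences under moment constraints and relations between different α. arXiv preprint.

Shi, H., Sun, B., Yang, W., and Guo, X. (2023). Tests for ultrahigh-dimensional partially linear regression models. arXiv:2304.07546.

Wang, H. and Ramdas, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Processes and their Applications*, 163:168–202.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Annals of Statistics*, 37:2178–2201.

Yang, W., Guo, X., and Zhu, L. (2022). Score function-based tests for ultrahigh-dimensional linear models. arXiv:2212.08446.

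Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. *Journal of the American Statistical Association*, 106:260–274.

Zhong, P.-S., Chen, S. X., and Xu, M. (2013). Tests alternative to higher criticism for high-dimensional means under sparsity and column-wise dependence. *Annals of Statistics*, 41:2820–2851.
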